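# The Round Cost of Pairwise Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A pairwise conditional query names two labels and receives one of them, chosen in proportion to their unknown masses. The known minimax learner for this oracle follows a Markov chain, so each query along a trajectory waits for the previous answer. We ask how much of this waiting is needed.

For $n$ labels, total-variation accuracy $\varepsilon$, failure probability $\delta$, and any number $r\ge4$ of query rounds, we show that the minimax query complexity is

$$\Theta\left(\frac{n\log(1/\delta)}{\varepsilon^2}+n\sqrt{\log^{(r-2)}n}\right),$$

where $\log^{(j)}$ is the $j$-fold logarithm. At fixed accuracy and confidence we also settle $r\le3$. One, two, three, and four rounds then cost $n^2$, $n^{4/3}$, $n\sqrt{\log n}$, and $n\sqrt{\log\log n}$ queries, up to constants. Linear cost takes $\log^*n\pm O(1)$ rounds.

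The learner attaches most labels to a short ladder of reference labels. It handles the rest by simulating a winner chain in one batch, with the lighter labels represented by clones of a single hub. No bound on mass ratios is assumed. The lower bound dilutes one heavy label and many light labels among labels of mass zero. This dilution produces both the square root and the exponent $4/3$.

## 1 Introduction

Let $p$ be an unknown distribution on $[n]$. A pairwise conditional, or PCOND, query returns one of two chosen labels with probability proportional to its mass (Bradley and Terry, 1952; Canonne et al., 2015). Kleinberg et al. (2026) showed that nearly linearly many such queries learn $p$ in total variation. Dewasurendra (2026) then found the minimax complexity,

$$q_{\rm pair}(n,\varepsilon,\delta)=\Theta\left(\frac{n\log(1/\delta)}{\varepsilon^2}\right)\qquad(n\ge4,\ \varepsilon\le1/16,\ \delta\le1/8).\tag{1}$$

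That learner runs the *winner chain*, in which the winner of each query meets a random challenger in the next. It uses $\Theta(n/\varepsilon^2)$ rounds of interaction. The matching lower bound gives no reason for any interaction, since its two hypotheses are best separated by repeating one fixed pair. When comparisons are collected in batches, it matters how many rounds the rate (1) really needs.

We determine the tradeoff. Let $q_r$ be the minimax query complexity with $r$ rounds. Put $\log^{(0)}n=n$ and $\log^{(j+1)}n=\max\{1,\log(\log^{(j)}n)\}$.

**Theorem 1 (Minimax learning in $r$ rounds).** *For $n\ge4$, $0<\varepsilon\le1/16$, $0<\delta\le1/8$, and $r\ge4$,*

$$q_r(n,\varepsilon,\delta)=\Theta\left(\frac{n\log(1/\delta)}{\varepsilon^2}+n\sqrt{\log^{(r-2)}n}\right).\tag{2}$$

*The implied constants are universal, and the learner runs in polynomial time.*

**Theorem 2 (Fewer rounds).** *In the same parameter range, with universal constants,*

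$$q_1=\Theta\left(\frac{n^2\log(1/\delta)}{\varepsilon^2}\right),\qquad q_3=O\big(n(\varepsilon^{-2}+\log^5n)\log(1/\delta)\big).$$

*For fixed $\varepsilon$ and $\delta$, one has $q_2=\Theta(n^{4/3})$ and $q_3=\Theta(n\sqrt{\log n})$.*

The round cost in (2) is added to the confidence cost and does not multiply it. Four rounds already attain (1) when $\log(1/\delta)/\varepsilon^2\ge\sqrt{\log\log n}$. For fixed $\varepsilon,\delta$, attaining (1) takes $\log^*n\pm O(1)$ rounds, where $\log^*n$ is the least $j$ with $\log^{(j)}n=1$.

Table 1: Minimax query complexity at fixed accuracy and confidence.

| Rounds | 1 | 2 | 3 | 4 | $\log^*n$ |
|---|---|---|---|---|---|
| Queries | $\Theta(n^2)$ | $\Theta(n^{4/3})$ | $\Theta(n\sqrt{\log n})$ | $\Theta(n\sqrt{\log\log n})$ | $\Theta(n)$ |

**Why selection is not enough.** Let one label have mass $1/2$ and let the others share the rest equally. Comparing a light label $g$ times with the heavy one gives relative error of order $\sqrt{n/g}$. Using the maximum as a common reference therefore costs order $n^2$ queries. Each label needs a reference of comparable mass. Yet the heavy label must also be located, because its own mass becomes visible only after order $n$ queries involve it. A general distribution can pose both problems at many scales.

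**Why a square root appears.** Allow $K$ queries per label, and give mass zero to all but about $n/K$ labels. The first round can do little more than remove the zeros. The second has $K^2$ queries for each remaining label, and about a $2^{-K^2}$ fraction of them stay undefeated. Every later round adds one exponential. The heavy label must be isolated before the last round, which forces $K^2\gtrsim\log^{(r-2)}n$.

**Contributions.**

1. We give the minimax complexity jointly in $n,\varepsilon,\delta,r$ for $r=1$ and all $r\ge4$. We give its exact order in $n$ for $r=2,3$.
2. We construct, in few rounds, a query design from which one further batch learns $p$ without logarithmic loss.
3. We prove the matching round lower bounds for all $r\ge2$ from a single family.

## 2 Model and Algorithm

We call a query to $\{i,j\}$ a *game*. Label $i$ wins with probability $p_i/(p_i+p_j)$. If both masses are zero the winner is uniform, as in Kleinberg et al. (2026). A game of a label against itself is a private fair coin.

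An $r$-round learner submits $r$ multisets of pairs. Each depends on its random seed and on the answers from earlier rounds. The complexity $q_r(n,\varepsilon,\delta)$ is the least $Q$ for which some such learner never makes more than $Q$ queries and has $\mathbb P_p\{d_{\rm TV}(\widehat p,p)>\varepsilon\}\le\delta$ for every $p$.

Write $L=\log(1/\delta)$ and let $p_{(1)}\ge\dots\ge p_{(n)}$ be the sorted masses. For $x>0$ define

$$N(x)=\#\{j:p_j>x\},\qquad D(x)=\sum_j\frac{p_j}{x+p_j}.$$

A label of mass $x$ loses to a uniform opponent with probability $D(x)/n$. The function $D(x)$ decreases, $xD(x)$ increases, and

$$\tfrac12\sum_j\min\{p_j,x\}\le xD(x)\le1,\qquad D(p_{(j)})\ge j/2.\tag{3}$$

The sum on the left is the capped mass of Dewasurendra (2026).

The upper bounds use four standard reductions.

- All masses may be assumed positive. The general case follows by mixing $p$ with a vanishing multiple of the uniform law, since the transcript laws converge.
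- For $r\ge2$ we assume $n$ is large. The one-round learner covers bounded $n$. "With high probability" means with probability $1-n^{-\Omega(1)}$.
- A learner that would exceed its budget stops. It suffices to bound its cost on the success event.
- Suppose $R$ independent estimates are each $\varepsilon/3$-accurate except with probability $\delta_0$. A strict majority are accurate except with probability $(4\delta_0)^{R/2}$. Any estimate within $2\varepsilon/3$ of a strict majority is then $\varepsilon$-accurate. We call this *amplification*. It needs no extra rounds.

**Algorithm 1** Learner with $r\ge4$ rounds (details in Section 4)

1. In round 1, sort random groups of labels to obtain reference labels, called *rungs*. Run a *probe* for a label that rarely loses, and a *filter* that marks promising labels.
2. In rounds $2,\dots,r-2$, test each label against successively heavier rungs until it fails.
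3. In round $r-1$, finish the tests. Draw a *hub* from the set $U$ of labels that pass them all.
4. In round $r$, estimate mass ratios along the ladder. In the same batch, simulate a winner chain on $U$ and clones of the hub. Combine the estimates and amplify.

## 3 One Batch Completes a Good Plan

On a label set $V$, the winner chain moves from its current state to the winner of a game against a uniformly chosen other label. We use the following result.

**Theorem 3** (Dewasurendra, 2026, Theorem 2 and (18))**.** *Let $|V|\ge2$, and let $\nu$ be the normalized mass vector on $V$. The empirical law of $t$ stationary steps of the winner chain has expected TV distance at most $(2+2\sqrt2)\sqrt{|V|/t}$ from $\nu$. From any start, the law after $t$ steps is within $e^{-t/(|V|-1)}$ of $\nu$.*

In particular, the second half of a trajectory of length $2|V|T$ estimates $\nu$ with expected TV error at most $6/\sqrt T$.

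**Lemma 4 (Batched chain).** *One batch of $t|V|$ games simulates $t$ steps of the winner chain exactly.*

*Proof.* Fix $a\in V$. Draw $J_1,\dots,J_t$ independently and uniformly from $V\setminus\{a\}$, and let each play every label of $V$. At step $j$, use the game between $J_j$ and the current state. If the current state is $J_j$, use its game against $a$. In both cases the game is fresh, and the resulting challenger is uniform over the other labels. □

This is affordable for about $\sqrt n$ labels. The rest are learned through ratios. A *plan* consists of

- rungs $v_1,\dots,v_s$ and a hub $v_{s+1}$, which are labels and need not be distinct,
- a partition $[n]=A_1\cup\dots\cup A_s\cup U\cup F$, and
- positive integers $g_1,\dots,g_s$, $\ell_1,\dots,\ell_s$, and $H$.

Labels in $A_k$ are compared with $v_k$, and $v_k$ is compared with $v_{k+1}$. Labels in $F$ are discarded. Put

$$x_k=p_{v_k},\qquad S_k=p(A_1\cup\dots\cup A_k),\qquad\chi(a,b)=\sqrt{a/b}+\sqrt{b/a}.$$

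The *size* of the plan is $\sum_k(g_k|A_k|+\ell_k)+(|U|+1)(|U|+H)$. Its *risk* is

$$\mathcal R=\sum_{k=1}^s\sum_{i\in A_k}\frac{p_i\,\chi(p_i,x_k)}{\sqrt{g_k}}+\sum_{k=1}^s\frac{S_k\,\chi(x_k,x_{k+1})}{\sqrt{\ell_k}}+\frac{p(U)S_s}{Hx_{s+1}}.\tag{4}$$

We call these the leaf, link, and hub terms.

**Theorem 5 (Last batch).** *Given a plan and an integer $T\ge1$, one batch of $O(T\cdot\mathrm{size})$ games yields $\widehat p$ with*

$$\mathbb E\,d_{\rm TV}(\widehat p,p)\le p(F)+O\big((1+\mathcal R)/\sqrt T\big).$$

*Proof idea.* Products of ratio estimates give the masses in $A_1,\dots,A_s$ relative to the hub. Together these labels weigh as much as $S_s/x_{s+1}$ clones of the hub. A batched chain on $U$ and at most $H$ clones then estimates $U$ and the common normalization. Games between clones are fair coins and cost nothing. Appendix A gives the full proof.

## 4 Building a Plan in Few Rounds

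### 4.1 The ladder

A *match* is a majority vote over $\Theta(\log n)$ games. We choose the constant so that, except with probability $1/n$, the heavier label wins every match played between masses whose ratio is at least $\sqrt2$. A *group* is a list of independent uniform labels. It is sorted by playing a match between every two entries and ordering them by decreasing number of wins.

Choose $m=O(\log\log n)$ and numbers $a_0,\dots,a_{m+1}$ with

$$a_k=a_{k-1}^{3/2},\qquad4\le a_1<8,\qquad a_m=n^{2/5}.$$

Sort one or more groups of size $M\ge n^{0.45}$, with total size $M'\le2n^{0.52}$. For $k\le m$, let $v_k$ be the entry in position $\lceil M/a_k\rceil$ of the first group. Sort the group leaders in the same way, and let $v_{m+1}$ be their leader. With one group this second stage is unnecessary.

For $k\le m+1$, *test $k$* consists of $\lceil100\log a_k\rceil$ games against $v_k$. A label passes if it wins at least nine tenths of them. Let $A_k$ be the set of labels whose first failed test is $k$. Set

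$$g_k=\lceil a_{k-1}^{3/4}\rceil\quad(k\le m+1),\qquad\ell_k=\lceil n^{4/5}\rceil\quad(k\le m),\qquad\ell_{m+1}=n.$$

In the analysis every label has an independent outcome for every test. The schedule only decides which outcomes are revealed.

**Lemma 6 (Ladder).** *For $t\ge1$, one has $\mathbb P\{N(4x_{m+1})>tn/M'\}\le e^{-t}+1/n$. With high probability,*

$$N(4x_k)\le\frac{2n}{a_k}\ \ (k\le m),\qquad x_k\le\frac{4a_k}n\ \ (k\le m+1),\qquad x_k\le4x_l\ \ (k<l\le m+1).\tag{5}$$

*Given such rungs, $\mathbb ES_{m+1}=O(x_{m+1}D(x_{m+1}))$, and the following hold with high probability.*

*(a) For each $k\le m$, at most $3n/a_k$ labels pass test $k$. Every label that passes test $m+1$ has mass above $4x_{m+1}$.*

*(b) $S_{m+1}=O(\sqrt{nx_{m+1}})$.*

*(c) If $x_{m+2}\ge x_{m+1}/2$, the indices $k\le m+1$ contribute $O(n)$ to the size and $O(1)$ to the risk.*

The proof is in Appendix B. All these bounds persist when labels are removed from the sets $A_k$.

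### 4.2 The probe and the hub

About $\sqrt n$ labels may lie above the ladder. The plan pays $|U|H$, and $H$ may need to be as large as $n$. We therefore seek one more rung that either has few labels above it or rarely loses.

**Lemma 7 (Probe).** *For $G\ge1$, one batch of $O(n+G\log n)$ games finds a label $w$ with the following property. For each $t\ge1$, except with probability $e^{-t}+1/n$,*

$$(N(4p_w)+1)\,D(p_w)=O\left(n+\frac{tn^2\log n}G\right).$$

Let $v_{m+2}$ be the winner of a match between $v_{m+1}$ and $w$. *Test $m+2$* consists of $B$ games against $v_{m+2}$, and a label passes only if it wins all of them. This defines $A_{m+2}$. Let $U$ be the set of labels that pass every test. The hub $v_{m+3}$ is a uniform member of $U$, or $v_{m+2}$ if $U$ is empty. For a parameter $\kappa\ge1$, set

$$g_{m+2}=\lceil\sqrt{\kappa n}\rceil,\qquad\ell_{m+2}=n,\qquad H=\lceil\kappa n/(|U|+1)\rceil.$$

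**Lemma 8 (Hub).** *Let $0<\gamma<1$ and $100\log n\le B\le\gamma\sqrt{n/\kappa}$. Fix rungs satisfying (5) and a label $w$ such that*

$$N(4x_{m+1})+1\le C_0\gamma\sqrt{\kappa n},\qquad(N(4p_w)+1)D(p_w)\le C_0\gamma^2\kappa nB.\tag{6}$$

*Except with probability $3\gamma+n^{-\Omega(1)}$, the plan has size $O(\kappa n)$ and risk $O(1)$, with constants depending only on $C_0$. This remains true if labels are moved to $F$ before the hub is drawn.*

A random undefeated hub effectively gains a factor $B$ in mass over the last rung. This gain absorbs the logarithms lost by the probe. Appendices C and D prove the two lemmas.

### 4.3 Scheduling and confidence

The *filter of length $K$* lets every label play $K$ games of its own against independent uniform opponents. A label *survives* if it wins them all.

**Lemma 9 (Filter).** *If $K\le2n^{1/3}$, then with high probability at most $4n/K$ labels survive. For any fixed set $E$, the nonsurvivors in $E$ have expected total mass at most $K|E|/n$.*

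*Proof.* Label $i$ survives with probability $(1-D(p_i)/n)^K$, independently of the others. By (3), the expected number of survivors is at most $\sum_{j\ge1}e^{-Kj/(2n)}\le2n/K$. Chernoff's bound gives the first claim. For the second, label $i$ contributes at most $p_iKD(p_i)/n\le K/n$. □

Call a label *active* if it has failed no test so far and has not been discarded. Testing it *to depth $y$* means giving it the tests with $\log a_k\le y$. This costs $O(y)$ games, because test lengths grow geometrically. If $3\le y\le\frac25\log n$, the last of these tests has $k\le m$ and $a_k\ge e^{2y/3}$. Lemma 6(a) then shows that

$$\text{at most }3ne^{-2y/3}\text{ labels pass all tests to depth }y.\tag{7}$$

*Proof of the upper bound in Theorem 1.* Suppose first that $\delta\ge(\log n)^{-1/2}$. Use $\lceil n^{0.07}\rceil$ groups of size $\lceil n^{0.45}\rceil$, and set

$$G=n/\log n,\qquad B=\lceil\log^5n\rceil,\qquad\gamma=1/\log n,\qquad\kappa=1.\tag{8}$$

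Play the groups and the probe in round 1, and the group leaders in round 2. This costs $O(n)$ games. Apply Lemmas 6 and 7 with $t=\log\log n$. Except with probability $O(\gamma)$, the left sides of (6) are $O(tn^{0.48})$ and $O(tn\log^2n)$, so (6) holds.

For a large constant $C_1$, let

$$\bar y=8\log\log n,\qquad K=\left\lceil C_1\Big(L/\varepsilon^2+\sqrt{\log^{(r-2)}n}\Big)\right\rceil.$$

We will reach depth $\bar y$ by round $r-2$ at cost $O(nK)$. If $K\ge\bar y$, test every label to that depth in round 2 and put $F=\emptyset$.

Otherwise, run the filter of length $K$ in round 1. In round 2, test the nonsurvivors to depth $K$, and move those still active to $F$. Test the survivors to depth $y_2=\min\{\bar y,K^2\}$. Both steps cost $O(nK)$. The filter is independent of the tests, so on the event (7), Lemma 9 bounds the conditional mean of $p(F)$ by $3Ke^{-2K/3}$. For large $C_1$, Markov's inequality gives $p(F)\le\varepsilon/100$ except with probability $\delta/4$.

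In round $j=3,\dots,r-2$, extend the tests of active labels to depth

$$y_j=\min\{\bar y,e^{y_{j-1}/2}\}.$$

By (7) this costs $O(ne^{-y_{j-1}/6})$, and it costs nothing once $y_{j-1}=\bar y$. These costs sum to $O(n)$, uniformly in $r$. Since $K^2\ge8\log^{(r-2)}n$ and $e^{4z}\ge8e^z$ for $z\ge1$, induction gives $y_j\ge\min\{\bar y,8\log^{(r-j)}n\}$. Hence $y_{r-2}=\bar y$.

At most $3n/\log^5n$ labels are now active. In round $r-1\ge3$, give them all remaining tests, at total cost $O(n)$. The match that defines $v_{m+2}$ is played in the same round. We therefore play test $m+2$ against both candidates and keep the relevant copy.

By Lemma 8, except with probability $O(1/\log n)$, the plan has size $O(n)$ and risk $O(1)$. With $T=O(\varepsilon^{-2})$, Theorem 5 gives expected error at most $\varepsilon/48$. The error then exceeds $\varepsilon/3$ with probability at most $1/16$. In round $r$, amplify $O(L)$ independent copies of this batch to failure probability $\delta/4$. The total failure probability is at most $\delta/2+O(1/\log n)\le\delta$, and the total cost is $O(nK)$.

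Finally let $\delta<\delta_0=(\log n)^{-1/2}$. The learner above, with parameters $\varepsilon/3$ and $\delta_0$, costs $O(n\varepsilon^{-2}\log\log n)$. Amplifying $O(L/\log\log n)$ parallel copies costs $O(nL/\varepsilon^2)$. □

## 5 The Round Cost Is Necessary

We dilute the heavy–light family of Dewasurendra (2026) and hide its heavy label.

**Theorem 10 (Round lower bound).** *For $\varepsilon\le1/16$ and $\delta\le1/8$, one has $q_2=\Omega(n^{4/3})$. For $r\ge3$, one has $q_r=\Omega\big(n\sqrt{\log^{(r-2)}n}\big)$. The constants are universal.*

*Proof.* Take a successful $r$-round learner with budget $Q$, and put $K=\max\{1,Q/n\}$. By (1), $Q=\Omega(nK)$, so it suffices to bound $K$. We may assume that $n$ is large and $K\le n^{1/3}$.

Let $\beta=1/(200K)$. Independently give each label weight one with probability $\beta$, and weight zero otherwise. Call the labels of weight one *light*. We consider three joint laws of the weights, the seed, and the transcript.

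- Under $\mathsf P_0$, games follow these weights.
- Under $\mathsf P_i$, label $i$ instead wins every game.
- Under $\mathsf P_i'$, label $i$ instead has weight $\beta n$.

The law $\mathsf P_i$ is a limit of valid instances in which $p_i\to1$. Under $\mathsf P_i'$, at least $\beta n/2$ other labels are light with probability at least $0.99$, and then $p_i\le2/3$. Correctness of the learner gives

$$\mathsf P_i\{\widehat p_i\ge7/8\}\ge7/8,\qquad\mathsf P_i'\{\widehat p_i\ge7/8\}\le1/8+0.01.\tag{9}$$

Let $\Lambda_j^i$ count the games between $i$ and other light labels in the first $j$ rounds. The first batch is independent of the weights, so

$$\frac1n\sum_i\mathsf P_i\{\Lambda_1^i>0\}\le2K\beta=0.01.\tag{10}$$

Now fix the seed and the weights of all labels other than $i$. Consider answers for the first $j$ rounds in which $i$ is undefeated and $\Lambda_j^i\le\lambda$. A light label always beats a zero label, and it beats another light label with probability $1/2$. If $i$ is light, these answers therefore have at least $2^{-\lambda}$ times their probability under $\mathsf P_i$. They also determine the next batch. Thus

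$$\mathsf P_i\{\Lambda_j^i\le\lambda,\ \Lambda_{j+1}^i>\lambda'\}\le\frac{2^\lambda}\beta\,\mathsf P_0\{\Lambda_{j+1}^i>\lambda'\}.$$

Every transcript has $\sum_i\Lambda_{j+1}^i\le2nK$. Averaging over $i$ gives

$$\frac1n\sum_i\mathsf P_i\{\Lambda_j^i\le\lambda,\ \Lambda_{j+1}^i>\lambda'\}\le\frac{400K^22^\lambda}{\lambda'}.\tag{11}$$

Set $\lambda_1=0$ and $\lambda_{j+1}=10^5K^24^{\lambda_j}$. The bounds (11) for consecutive thresholds sum to at most $0.004\sum_j2^{-\lambda_j}\le0.01$. Together with (10), this shows that some $i$ has $\mathsf P_i\{\Lambda_r^i>\lambda_r\}\le0.02$.

Under $\mathsf P_i'$, label $i$ loses a game against a light label with probability at most $1/(\beta n)$. A transcript in which $i$ is undefeated and $\Lambda_r^i\le\lambda_r$ therefore keeps at least a fraction $1-\lambda_r/(\beta n)$ of its $\mathsf P_i$ probability. By (9),

$$0.135\ge0.855\left(1-\frac{\lambda_r}{\beta n}\right),\qquad\text{so}\qquad\lambda_r\ge\frac{\beta n}2=\frac n{400K}.$$

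For $r=2$ this reads $10^5K^2\ge n/(400K)$, and $K=\Omega(n^{1/3})$.

For $r\ge3$ it gives $\lambda_r\ge\sqrt n$. When $j\ge2$ we have $\lambda_{j+1}\le8^{\lambda_j}$. Hence $\log n\le5\lambda_{r-1}$, and $\log(5\lambda_{j+1})\le5\lambda_j$ for $j\ge2$. Iterating yields $\log^{(r-2)}n\le5\lambda_2=5\cdot10^5K^2$. □

Theorem 10 and (1) together prove the lower bound in Theorem 1.

## 6 Fewer Than Four Rounds

We now prove Theorem 2. Its lower bounds for two and three rounds are in Theorem 10.

**One round.** Lemma 4 with $V=[n]$ and $t=2nT$ gives expected error at most $6/\sqrt T$ from $2n^2T$ games. Amplification gives $q_1=O(n^2L/\varepsilon^2)$.

Conversely, a one-round learner with budget $Q$ queries some pair at most $Q/\binom n2$ times in expectation. Put masses $1/2+2\varepsilon$ and $1/2-2\varepsilon$ on this pair, in either order. No other game depends on the order. The transcript laws thus have KL divergence $O(\varepsilon^2Q/n^2)$. A successful learner distinguishes them with both errors at most $\delta$. By the Bretagnolle–Huber inequality (Tsybakov, 2009), the divergence is at least $\log(1/(4\delta))\ge L/3$. Hence $Q=\Omega(n^2L/\varepsilon^2)$.

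**Two rounds.** Fix $\varepsilon$ and $\delta$, and allow constants to depend on them. In round 1, sort one group of size $\lceil n^{0.52}\rceil$ and run the filter of length $K=\lceil n^{1/3}\rceil$.

We use a plan with $s=m+1$. Let $U$ be the set of survivors, so $|U|\le4n^{2/3}$ with high probability, and let $H=\lceil n^{4/3}/(|U|+1)\rceil$. Assign every other label to its first failed test, or to $F$ if it passes all $m+1$ tests. The hub is the winner of a match between $v_{m+1}$ and a uniform $z\in U$. If $U$ is empty, the hub is $v_{m+1}$ and the hub term vanishes.

Round 2 contains the tests, the match, and the last batch for every possible outcome of them. That is, every label plays $Tg_k$ games against every $v_k$, and the games involving the hub are played for both candidates. Since $\sum_kg_k=O(n^{3/10})$, the cost is $O(Tn^{4/3})$.

By Lemma 6, with high probability at most $n^{0.48}\log n$ labels pass test $m+1$. Lemma 9 then shows that $p(F)\to0$ in probability. Lemma 6(c) bounds the leaf and link terms.

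For the hub term, let $y=\max\{x_{m+1},p_z\}$, so $x_{m+2}\ge y/\sqrt2$. By Lemma 6 and Markov's inequality, except with probability $\delta/4$,

$$\frac{S_{m+1}}{x_{m+2}}=O\left(\frac{x_{m+1}D(x_{m+1})}y\right)=O(D(y))=O(D(p_z)).$$

Also, by (3),

$$\mathbb E\big[|U|D(p_z)\big]\le\sum_iD(p_i)e^{-KD(p_i)/n}\le\frac{2n}K\sum_{j\ge1}e^{-Kj/(4n)}\le8n^{4/3}.$$

Since $1/H\le2|U|n^{-4/3}$, the hub term is $O(1)$ outside a further event of probability $\delta/4$. Theorem 5 with a large constant $T$ gives $q_2=O(n^{4/3})$.

**Three rounds.** Again fix $\varepsilon$ and $\delta$. Set

$$\kappa=\sqrt{\log n},\qquad K=\lceil\kappa\rceil,\qquad G=n/\kappa,\qquad B=\lceil100\log n\rceil,\qquad\gamma=\delta/20.$$

In round 1, sort one group of size $\lceil\sqrt{n/\kappa}\rceil$, run the probe, and run the filter of length $K$. Each costs $O(\kappa n)$. By Lemmas 6 and 7 with $t=\log(1/\gamma)$, condition (6) holds except with probability $2\gamma+o(1)$, with $C_0$ depending on $\delta$.

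In round 2, test the nonsurvivors to depth $K$ and discard those still active. As in Section 4.3, $p(F)\to0$ in probability. Play the match for $v_{m+2}$, and give the at most $4n/K$ survivors all tests, including both versions of the last. This costs $O(\kappa n)$. Lemma 8 and Theorem 5, with a large constant $T$, give $q_3=O(n\sqrt{\log n})$.

For the bound that is uniform in $\varepsilon$ and $\delta$, use the parameters (8) with a single group of size $\lceil\sqrt n\log^2n\rceil$. Condition (6) again holds except with probability $O(1/\log n)$. Give every label all tests in round 2, so that $F=\emptyset$. The first two rounds cost $O(n\log^5n)$ and the third costs $O(n/\varepsilon^2)$. Amplifying $O(L)$ copies completes the proof of Theorem 2. □

## 7 Related Work and Scope

**Learning from conditional samples.** The closest work is Dewasurendra (2026). We use its occupation-risk theorem, its capped masses, and its heavy–light family. Theorem 1 attains its rate with at most $\log^*n+O(1)$ rounds in place of $\Theta(n/\varepsilon^2)$.

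Kleinberg et al. (2026) and Chierichetti et al. (2026) also multiply local estimates along trees. The latter learn the conditional law of every menu, which is a harder objective. They use $O(n\varepsilon^{-2}\log n)$ adaptive queries or $O(n^2\varepsilon^{-3}\log n\log(n/\varepsilon))$ nonadaptive ones. For the full distribution alone, Theorem 2 gives the exact nonadaptive rate. We know of no earlier tradeoff for this problem at intermediate numbers of rounds.

**Selection in few rounds.** Iterated logarithms are familiar from noisy computation and selection (Goyal and Saks, 2010; Braverman et al., 2016; Agarwal et al., 2017). Cohen-Addad et al. (2020) determine the tradeoff for noisy maximum finding up to an additive constant in the number of rounds. Under strong stochastic transitivity, Agarwal et al. (2022) obtain the two-round exponent $4/3$ and a near-linear three-round bound for approximate selection, both up to logarithmic factors.

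Sampled pivots and tower-rate elimination come from this literature. Its algorithms return items and do not estimate their masses. Our bounds concern the whole distribution and match up to constants at each $r$.

**Other ingredients.** Sorting imprecise comparisons by round-robin wins follows Ajtai et al. (2016). Drawing the proposals of an independence sampler in advance is a standard parallelization device (Jacob et al., 2011). The ratio estimator in Appendix A is classical.

**Limits and open directions.** For two and three rounds we determine the order in $n$, but not the full joint dependence on $\varepsilon$ and $\delta$. The constants are large and have not been optimized. All pairs are assumed available. Round complexity for larger menus and for restricted menu families remains to be determined.

## 8 Conclusion

The long trajectories of the winner chain are not needed for minimax pairwise learning. Interaction is needed only to find suitable references and to isolate the few labels that require many queries. One further batch then does all the estimation. From four rounds on, the price of this search is an additive $n\sqrt{\log^{(r-2)}n}$, whatever the accuracy and confidence.

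## A The Last Batch

**Lemma 11 (Ratio estimate).** *Suppose a label of mass $a$ wins $\omega$ of $g$ games against a label of mass $b$. Put $\rho=a/b$ and $\widehat\rho=\omega/(g-\omega+1)$. Then*

$$\mathbb E\widehat\rho\le\rho,\qquad\mathbb E|\widehat\rho/\rho-1|\le6\chi(a,b)/\sqrt g.$$

*Proof.* Let $\theta=a/(a+b)$. The identity $\frac j{g-j+1}\binom gj=\binom g{j-1}$ gives $\mathbb E\widehat\rho=\rho(1-\theta^g)$. Hence $\mathbb E|\widehat\rho/\rho-1|\le2\,\mathbb E(1-\widehat\rho/\rho)_+$.

Write $\widehat\rho/\rho=X/Y$, where $X=\omega/(g\theta)$ and $Y=(g-\omega+1)/(g(1-\theta))$. Considering $Y\le1$ and $Y>1$ separately gives

$$(1-X/Y)_+\le(1-X)_++(Y-1)_+.$$

Let $\eta=(g\theta(1-\theta))^{-1/2}=\chi(a,b)/\sqrt g$. Both $X$ and $Y$ have standard deviation at most $\eta$, while $\mathbb EX=1$ and $\mathbb EY\le1+\eta^2$. Therefore $\mathbb E(1-X/Y)_+\le\min\{1,2\eta+\eta^2\}\le3\eta$. □

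*Proof of Theorem 5.* Put $x=x_{s+1}$ and $A=A_1\cup\dots\cup A_s$. Each $i\in A_k$ plays $Tg_k$ games against $v_k$. Each $v_k$ plays $T\ell_k$ games against $v_{k+1}$. Let $\widehat y_i$ be the product of the ratio estimates along $i,v_k,\dots,v_{s+1}$. It estimates $p_i/x$. Put $\widehat Y=\sum_{i\in A}\widehat y_i$.

For independent nonnegative variables $\xi_e$ with means at most one, telescoping gives $\mathbb E|\prod_e\xi_e-1|\le\sum_e\mathbb E|\xi_e-1|$. Lemma 11 therefore yields

$$\mathbb E\sum_{i\in A}|x\widehat y_i-p_i|\le\frac{6\mathcal R}{\sqrt T},\qquad\mathbb E\widehat Y\le\frac{S_s}x.\tag{12}$$

Introduce $H$ clones, each of mass $x$ and each played by the hub. For $1\le h\le H$, let $V_h$ consist of $U$ and the first $h$ clones. Put

$$W=p(U)+hx,\qquad\nu_i=p_i/W\quad(i\in U),\qquad\nu_*=hx/W.$$

We estimate $\nu$ for every $h$ from one batch. If $U$ is empty, then $\nu_*=1$ is known. Otherwise draw $8T(|V_H|-1)$ independent challengers uniformly from $V_H$ without its first clone. Each plays every member of $U$ and the hub once. This takes $O(T(|U|+1)(|U|+H))$ games.

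For a given $h$, keep the challengers that lie in $V_h$. Their number is binomial with mean $8T(|V_h|-1)\ge4T|V_h|$. It is at least $2T|V_h|$ except with probability $e^{-T}$. In that case Lemma 4, with $a$ the first clone, gives a trajectory of length $2T|V_h|$ on $V_h$. Merge the clones in its empirical law to obtain $\widehat\nu$. If there are too few challengers, choose $\widehat\nu$ arbitrarily. Theorem 3 gives

$$\mathbb E\|\widehat\nu-\nu\|_1\le14/\sqrt T.\tag{13}$$

Now choose $h=\min\{H,\lfloor\widehat Y\rfloor+1\}$. The chain's games are independent of $\widehat y$, so (13) holds conditionally on $\widehat y$. Define

$$f_i=W\widehat\nu_i\quad(i\in U),\qquad f_i=W\widehat\nu_*\widehat y_i/h\quad(i\in A),\qquad f_i=0\quad(i\in F).$$

Output $\widehat p=f/\|f\|_1$, or any distribution if $f=0$. The unknown factor $W$ cancels. Normalization at most doubles the $L_1$ error, so

$$d_{\rm TV}(\widehat p,p)\le\|f-p\|_1\le p(F)+\sum_{i\in A}|x\widehat y_i-p_i|+W\max\{1,\widehat Y/h\}\,\|\widehat\nu-\nu\|_1.$$

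The choice of $h$ gives

$$W\max\{1,\widehat Y/h\}\le p(U)(1+\widehat Y/H)+x(\widehat Y+1).$$

By (12), the right side has mean at most $2+p(U)S_s/(Hx)\le2+\mathcal R$. Combining this with (12) and (13) proves the theorem. □

## B The Ladder

We prove Lemma 6 in three steps.

**Rungs.** Assume that every match with mass ratio at least $\sqrt2$ is won by the heavier label. If two entries of a group have $p_i\ge2p_j$, then $i$ beats $j$ and every entry that $j$ beats. Thus $i$ precedes $j$. It follows that the entry in any position $l$ has mass within a factor two of the $l$th largest mass in the group. It also follows that $4x_{m+1}$ is at least every sampled mass. The third part of (5) is immediate from these observations.

For $k\le m$, we have $M/a_k\ge n^{0.05}$. By Chernoff's bound, with high probability the first group has at least $\lceil M/a_k\rceil$ entries among the $\lceil2n/a_k\rceil$ heaviest labels. At most $n/(2a_k)$ labels have mass above $2a_k/n$, and with high probability fewer than $\lceil M/a_k\rceil$ entries are among them. This proves the first two parts of (5) for $k\le m$.

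At most $n^{2/5}$ labels have mass above $a_{m+1}/n=n^{-2/5}$. The sample contains one with probability at most $M'n^{-3/5}=O(n^{-0.08})$. This bounds $x_{m+1}$. Finally, the sample misses the $\lceil tn/M'\rceil$ heaviest labels with probability at most $e^{-t}$. This gives the tail bound on $N(4x_{m+1})$.

**Tests.** Fix rungs satisfying (5). Let $b=\lceil100\log a_k\rceil\ge120$, $\rho=p_i/x_k$, and $\Gamma=2^{20}$. Then

$$\mathbb P\{i\text{ passes test }k\}\le a_k^{-2}\ \ (\rho\le4),\qquad\mathbb P\{i\text{ fails test }k\}\le\rho^{-3}a_k^{-2}\ \ (\rho\ge\Gamma).\tag{14}$$

The first is Hoeffding's bound $e^{-b/50}$. For the second, a union bound over the lost games gives $2^b\rho^{-b/10}\le\rho^{-b/20}\le\rho^{-3}2^{-b/2}$.

For $k\le m$, the labels with $\rho\le4$ contribute at most $n/(4a_k)$ passes in expectation. Since $n/a_k\ge n^{3/5}$, they contribute at most $n/a_k$ with high probability. For $k=m+1$ their expected number of passes is at most $n^{-1/5}$. Together with (5), this proves (a).

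If $p_i\ge4\Gamma x_{m+1}$, the second bound in (14) applies to every test. Such a label contributes at most $\sum_kx_ka_k^{-2}\le x_{m+1}$ to $\mathbb ES_{m+1}$. By (3),

$$\mathbb ES_{m+1}\le\sum_i\min\{p_i,4\Gamma x_{m+1}\}\le8\Gamma x_{m+1}D(x_{m+1}).$$

Next put $Z=\sum_{k\le m+1}\sum_{i\in A_k}p_i^2/x_k$. Let $Y_i=p_i^2/x_k$ if $i\in A_k$ and $p_i\ge\Gamma x_k$, and let $Y_i=0$ otherwise. Then $Z\le\Gamma+\sum_iY_i$. The $Y_i$ are independent, and (14) and (5) give

$$\mathbb EY_i\le p_i\sum_ka_k^{-2}\le p_i,\qquad\mathbb EY_i^2\le p_i\sum_kx_ka_k^{-2}\le\frac{4p_i}n.$$

By Chebyshev's inequality, $Z\le\Gamma+2$ except with probability $4/n$.

**Size and risk.** By (a) and $a_0<4$, we have $|A_k|\le4n/a_{k-1}$ for every $k\le m+1$. The contribution to the size is

$$O\Big(n\sum_ka_{k-1}^{-1/4}+mn^{4/5}+n\Big)=O(n).$$

Write $p_i\chi(p_i,x_k)=\sqrt{p_i}\big(\sqrt{p_i^2/x_k}+\sqrt{x_k}\big)$. By Cauchy–Schwarz, the leaf terms sum to at most

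$$\sqrt Z+\sum_k\sqrt{|A_k|x_k/g_k}\le\sqrt Z+4\sum_ka_{k-1}^{-1/8}=O(1).$$

A second application of Cauchy–Schwarz gives

$$S_k^2\le Z\sum_{l\le k}|A_l|x_l\le4Znx_k,$$

which proves (b). Since $x_k\le4x_{k+1}$, we have $\chi(x_k,x_{k+1})\le5\sqrt{x_{k+1}/x_k}$. The $k$th link term is therefore $O(\sqrt{nx_{k+1}/\ell_k})$. For $k\le m$ it is $O(n^{-1/10})$, because $x_{k+1}\le4n^{-2/5}$. For $k=m+1$ it is $O(1)$. Summing proves (c). □

## C The Probe

*Proof of Lemma 7.* Order the labels uniformly at random. The label in position $j$ plays $\lceil G/j\rceil$ games against independent uniform opponents. The total cost is $O(n+G\log n)$.

Imagine that each sequence of games continues forever. Let $\sigma_i$ be the time of label $i$'s $b$th loss, where $b=\lceil C\log n\rceil$. For large $C$, Chernoff's bound shows that, except with probability $1/n$,

$$0.9\,\frac{bn}{D(p_i)}\le\sigma_i\le1.1\,\frac{bn}{D(p_i)}\qquad\text{for all }i.$$

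If $i$ has position $j$, its score $\min\{\sigma_i,G/j\}$ is observable. Let $w$ have the highest score.

Define

$$\lambda=\max_{1\le j\le n}\min\left\{\frac{bn}{D(p_{(j)})},\ \frac{Gj}{2tn}\right\},$$

and let $j_*$ attain the maximum. Except with probability $e^{-t}$, one of the $j_*$ heaviest labels has position at most $\lceil tn/j_*\rceil\le2tn/j_*$. Its score is at least $0.9\lambda$. Hence $\sigma_w\ge0.9\lambda$, and

$$D(p_w)\le\frac{11}9\cdot\frac{bn}\lambda.\tag{15}$$

Put $u=\lfloor2tn\lambda/G\rfloor+1$. We claim that $N(4p_w)<16u$. Suppose otherwise. Then $u\le n$, $p_{(u)}\ge4p_w$, and $D(p_w)\ge8u$. For $p_j\le p_{(u)}$ we have $(p_w+p_j)/(p_{(u)}+p_j)\le5/8$. Consequently

$$D(p_{(u)})\le u+\tfrac58D(p_w)\le\tfrac34D(p_w).$$

On the other hand $Gu/(2tn)>\lambda$, so the definition of $\lambda$ forces $bn/D(p_{(u)})\le\lambda$. By (15), $D(p_{(u)})\ge\frac9{11}D(p_w)$. This is a contradiction.

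The claim, (15), and $D(p_w)\le n$ now give

$$(N(4p_w)+1)D(p_w)\le16uD(p_w)\le16\left(n+\frac{22\,tbn^2}{9G}\right).\qquad\square$$

## D The Hub

*Proof of Lemma 8.* Condition on a correct match, so that $x=x_{m+2}\ge\max\{x_{m+1},p_w\}/\sqrt2$. Put $u=N(6x)+1$. We have $6x\ge4\max\{x_{m+1},p_w\}$ and $D(x)\le\sqrt2D(p_w)$. Thus (6) gives

$$u^2+uD(x)/B=O(\gamma^2\kappa n).\tag{16}$$

Lemma 6(c) handles the indices $k\le m+1$. By Lemma 6(a) and (6), $|A_{m+2}|+|U|\le C_0\sqrt{\kappa n}$. The size is therefore $O(\kappa n)$.

Label $i$ fails the last test with probability at most $Bx/p_i$. Hence $Z'=\sum_{i\in A_{m+2}}p_i^2/x$ has mean at most $B$. Splitting the labels at mass $6x$ and using (3) also gives $\mathbb Ep(A_{m+2})\le12xD(x)+uBx$. Since $x_{m+1}D(x_{m+1})\le\sqrt2\,xD(x)$, Lemma 6 yields

$$\mathbb ES_{m+2}=O\big(x(D(x)+uB)\big).$$

No label of mass at most $6x$ passes the last test, except with probability $n(6/7)^B\le1/n$. Since the hub is uniform in $U$,

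$$\mathbb E\left[\frac{|U|}{x_{m+3}}\mathbf 1\{x_{m+3}>6x\}\right]\le\sum_{i:\,p_i>6x}\frac1{p_i(1+x/p_i)^B}\le\frac u{Bx}.$$

These three expectation bounds remain valid if labels are moved to $F$. By Markov's inequality, except with probability $3\gamma+1/n$, we have $x_{m+3}\ge x$ and

$$Z'\le\frac B\gamma\le\sqrt{\frac n\kappa},\qquad S_{m+2}=O\left(\frac{x(D(x)+uB)}\gamma\right),\qquad\frac{|U|}{x_{m+3}}\le\frac u{\gamma Bx}.\tag{17}$$

Three terms of (4) remain. By Cauchy–Schwarz, the last leaf term is at most

$$\frac{\sqrt{Z'}+\sqrt{|A_{m+2}|x}}{(\kappa n)^{1/4}}=O(1).$$

For the last link, $p(A_{m+2})^2\le Z'|A_{m+2}|x=O(nx)$. With Lemma 6(b) this gives $S_{m+2}=O(\sqrt{nx})$. Also $\chi(x,x_{m+3})\le2/\sqrt x$ and $\ell_{m+2}=n$, so this term is $O(1)$.

The hub term vanishes if $U$ is empty. Otherwise $1/H\le2|U|/(\kappa n)$, and (17) and (16) give

$$\frac{p(U)S_{m+2}}{Hx_{m+3}}=O\left(\frac{uD(x)/B+u^2}{\gamma^2\kappa n}\right)=O(1).\qquad\square$$
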